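\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cP}{\mathcal P}
\newcommand{\bv}{\mathbf v}
\newcommand{\bm}{\mathbf m}
\newcommand{\bff}{\mathbf f}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}

\title{Hierarchical Clustering up to the Integrality Gap\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Chatziafratis and Niazadeh showed that semidefinite programming (SDP) beats average-linkage on two objectives for Hierarchical Clustering (HC): the similarity objective of Moseley and Wang, and the dissimilarity objective of Cohen-Addad et al. The best published ratios are now $0.585$ and about $0.74$, and both rest on the Lasserre hierarchy. We obtain the ratios $0.64$ and $0.76$ in time \emph{nearly linear} in the size of the input. These follow from a general result. For each objective, one nearly linear time algorithm comes within any fixed $\epsilon$ of the integrality gap of the basic SDP restricted to globally uncorrelated solutions. No rounding scheme for such solutions can guarantee more than this gap.
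\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) of $n$ datapoints is a rooted binary tree $T$ with the datapoints as leaves. Dasgupta~\cite{Das} proposed to judge a tree by the numbers $|T_{ij}|$ of leaves below the lowest common ancestors of pairs $i,j$. Two maximization problems grew out of this proposal. Given nonnegative similarity weights on a set $E$ of $m$ edges, Moseley and Wang~\cite{MW} ask for
\begin{equation}
\max_T\ \sum_{(i,j)\in E}w_{ij}\,(n-|T_{ij}|).\tag{\texttt{similarity-HC}}
\end{equation}
Given dissimilarity weights, Cohen-Addad et al.~\cite{CKMM} ask for
\begin{equation}
\max_T\ \sum_{(i,j)\in E}w_{ij}\,|T_{ij}|.\tag{\texttt{dissimilarity-HC}}
\end{equation}

A random tree has ratios $\frac13$ and $\frac23$. Charikar, Chatziafratis and Niazadeh~\cite{CCN} proved that average-linkage is no better in the worst case, and used SDPs to reach $0.336379$ and $0.667078$. The first ratio was raised to $0.4246$~\cite{ACE} and then to $0.585$ by Alon, Azar and Vainstein~\cite{AAV}. For the second, the ratio $0.716$ appears in~\cite{RSa}, and Naumov, Yaroslavtsev and Avdiukhin~\cite{NYA} obtain about $0.74$. Both records compute one balanced cut by rounding many levels of the Lasserre hierarchy~\cite{ABG}.

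\paragraph{Our Contributions.}
We improve the ratio and the running time together.

\begin{quote}\emph{There are randomized algorithms with running time $(n+m)\log^{O(1)}n$ and approximation ratio $0.64$ for similarity-HC and $0.76$ for dissimilarity-HC.}\end{quote}

The role of the hierarchy in earlier work is to supply an SDP solution in which two random vertices are almost uncorrelated. Let $\alpha^*$ be the worst ratio between the best tree and the value of such a solution (Definition~\ref{def:gap}). Our algorithms are instances of the following result.

\begin{quote}\emph{For either objective and every fixed $\epsilon>0$, the ratio $\alpha^*-\epsilon$ can be attained in nearly linear time.}\end{quote}

Thus any improved rounding of uncorrelated solutions, even an existential one, improves the guarantee of the same algorithm. Section~\ref{sec:alg} proves this result. It replaces the hierarchy by a constant number of sparse SDPs, each penalized for fluctuating in the directions used by its predecessors. The average of a suitable run of their solutions is uncorrelated. Sections~\ref{sec:sim} and~\ref{sec:dis} give new rounding schemes that show $\alpha^*_{\rm sim}>0.64$ and $\alpha^*_{\rm dis}>0.76$.

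The constants in the running time are very large. We do not determine $\alpha^*$, and we claim no matching hardness.

\paragraph{Further Related Work.}
Rounding by global correlation is due to~\cite{BRS,GS11} and to Raghavendra and Tan~\cite{RT}. Guruswami and Sinop~\cite{GS12} implement it in fixed polynomial time. Brakensiek et al.~\cite{BHPZ} study the integrality gap of uncorrelated solutions for Max Bisection. For constraint satisfaction problems without global constraints, Raghavendra and Steurer~\cite{RSt} attain the integrality gap by merging vertices with similar vectors, and Steurer~\cite{Ste} does so in nearly linear time using the method of Arora and Kale~\cite{AK}. We use these ideas, together with a pigeonhole argument familiar from strong regularity~\cite{AFKS}.

Vainstein et al.~\cite{VCC} showed that trees of constant size capture both objectives, and deduced approximation schemes for dense instances. In general the two objectives are APX-hard under the Small Set Expansion hypothesis~\cite{ACE} and the Unique Games Conjecture~\cite{CGL}, respectively.

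\section{Notations and Basics}\label{sec:basics}

\paragraph{Notations.}
We scale $w$ to a probability distribution on pairs of distinct vertices and divide both objectives by $n$. The symbol $\E_{ij}$ averages over $w$, while $\E_i$ and $\E_k$ average uniformly over the vertex set $V$. A \emph{random tree} splits clusters by fair coins. It leaves a given third vertex outside $T_{ij}$ with probability $\frac13$. So the optimum $\OPT$ is at least $\frac14$ when $n\ge8$, and additive errors suffice. Running times count arithmetic operations.

\paragraph{Templates.}
A \emph{template} is a rooted binary tree whose leaves are called labels. For a distribution $\nu$ on the labels, put
\[
s_\nu(a,b)=\nu(\text{labels below the lowest common ancestor of }a,b)\quad(a\ne b),\qquad s_\nu(a,a)=\tfrac23\nu(a).
\]
The payoff matrix $g_\nu$ is $1-s_\nu$ for similarity-HC and $s_\nu$ for dissimilarity-HC.

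A \emph{table} $p$ gives each vertex a distribution $p_i$ on the labels. A \emph{labeling} is a table of point masses $e_a$. Set $\val(p)=\E_{ij}\,p_i^\top g_\nu p_j$, where $\nu=\E_ip_i$. \emph{Independent rounding} draws a label from each $p_i$ and replaces each leaf of the template by a random tree on the vertices with that label. Its expected value is $\val(p)\pm O(1/n)$. The next lemma is a version of the structure theorems of~\cite{VCC}; see Appendix~\ref{app:basics}.

\begin{lemma}\label{lem:sketch}
For every $\epsilon>0$ there is $q$ such that every instance with $n\ge q$ has a template with at most $q$ labels and a labeling $x$ with $\val(x)\ge\OPT-\epsilon$.
\end{lemma}

\paragraph{The relaxation.}
A \emph{solution} $S$ for a template consists of a table $p$ and vectors $\bv_{i,a}$, whose inner products $K_{ij}(a,b)=\langle\bv_{i,a},\bv_{j,b}\rangle$ satisfy
\begin{equation}\label{eq:vertex}
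K_{ii}\preceq\Sigma(p_i):=\operatorname{diag}(p_i)-p_ip_i^\top\qquad(i\in V).
\end{equation}
Define
\[
P_{ij}=p_ip_j^\top+K_{ij},\qquad \val(S)=\E_{ij}\langle g_\nu,P_{ij}\rangle,\qquad\nu=\E_ip_i .
\]
By \eqref{eq:vertex}, $\sum_a\bv_{i,a}=0$, so $P_{ij}$ has marginals $p_i$ and $p_j$. With at most $q$ labels, its entries have absolute sum at most $1+q$. The solution is \emph{feasible} if $P_{ij}\ge0$ entrywise on every edge. This is the basic SDP written in terms of covariances.

For a family $\psi=(\psi_{i,a})$ of numbers or vectors, let $\|\psi\|^2=\E_i\sum_a|\psi_{i,a}|^2$. For real $\psi$, let $\psi\cdot\bv$ be the vector $\E_i\sum_a\psi_{i,a}\bv_{i,a}$.

\begin{definition}\label{def:gap}
A solution is \emph{$\eta$-uncorrelated} if $|\psi\cdot\bv|^2\le\eta\|\psi\|^2$ for all real $\psi$. Let $\operatorname{gap}(q,\eta)$ be the infimum of $\OPT/\val(S)$ over instances with $n\ge1/\eta$, templates with at most $q$ labels, and feasible $\eta$-uncorrelated solutions of positive value. The \emph{integrality gap} of the objective is
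\[
\alpha^*=\inf_q\ \lim_{\eta\downarrow0}\ \operatorname{gap}(q,\eta).
\]
\end{definition}

The limit exists by monotonicity, and cliques show $\alpha^*\le1$. Fix $i,a,b$ and test the definition on $\psi_{k,b}=K_{ik}(a,b)$, with the other coordinates zero. Cauchy--Schwarz gives
\begin{equation}\label{eq:small}
\E_k\,K_{ik}(a,b)^2\le\eta\qquad\text{for all }i,a,b.
\end{equation}
To \emph{pad} a vector is to lengthen it along a new coordinate that no other vector uses.

\section{Attaining the Integrality Gap in Nearly Linear Time}\label{sec:alg}

\subsection{The ``Refine First, Enumerate Next'' Algorithm}

Our subroutine returns a solution with only a constant number of different vertex types. It follows~\cite{RSt,Ste}, and we prove the form we need in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:solver}
Fix $q$ and $\xi>0$. Suppose we are given $M$ pairs $e=(i,j)$ of distinct vertices, with weights $\omega_e\ge0$ of total at most $1$ and payoff matrices $\phi_e\in[-1,1]^{q\times q}$. In time $O_{q,\xi}((n+M)\log^{O(1)}n)$, with probability at least $1-\xi$, one can compute a solution such that:
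\begin{enumerate}
\item the data $(p_i,(\bv_{i,a})_a)$ take $O_{q,\xi}(1)$ different values;
\item $P_e\ge0$, except on pairs of total weight at most $\xi$;
\item $\sum_e\omega_e\langle\phi_e,P_e\rangle\ge\sum_{e=(i,j)}\omega_e\,x_i^\top\phi_ex_j-\xi$ for every labeling $x$.
\end{enumerate}
\end{lemma}

Such a solution may be highly correlated. To control this we keep a partition $\cP$ of $V$ and guess the label frequencies $\hat x$ of a good labeling in each class. Let $\Pi$ be the operator that averages within classes.

We penalize deviations from the guess along a sparse expander, as follows. Identify each class with a cyclic group and draw $O(\xi^{-2}\log n)$ uniform shifts for it. Let $\mathcal X$ be the distribution of $(i,i+\sigma)$, where $i$ is uniform in $V$ and $\sigma$ is a random one of the shifts of its class. By Hoeffding's inequality, with probability $1-1/n$ all nontrivial Fourier coefficients of the shift distributions have modulus at most $\xi$ (cf.~\cite{AR}). In that case, loops have weight at most $|\cP|/n+\xi$, which is at most $2\xi$ for large $n$. We delete the loops without renormalizing. For all vectors $\by_i$ with $|\by_i|^2\le2$ we then have
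\begin{equation}\label{eq:expander}
\bigl|\E_{(i,k)\sim\mathcal X}\langle\by_i,\by_k\rangle-\|\Pi\by\|^2\bigr|\le6\xi .
\end{equation}
With $\hat\nu=\E_i\hat x_i$ and a large integer $L$, the penalized objective of a labeling is
\begin{equation}\label{eq:pen}
\E_{ij}\,x_i^\top g_{\hat\nu}x_j-L\,\E_{(i,k)\sim\mathcal X}\langle x_i-\hat x_i,\,x_k-\hat x_k\rangle .
\end{equation}
After division by $4L$ it has the form required by Lemma~\ref{lem:solver}, with weights $w/2$ and $\mathcal X/2$.

Call a table \emph{$\cP$-simple} if it is constant on the classes of $\cP$ and its values lie in a fixed $\xi$-net, in $\ell_1$, of the distributions on labels.

\begin{algorithm}[h]
\caption{Refine First, Enumerate Next}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} an instance and integers $q,L$. Set $\xi=L^{-3}$ and $\cP_1=\{V\}$.
\State Branch over all templates with at most $q$ labels.
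\For{$t=1,\dots,L^2$}\Comment{\texttt{refining phase}}
\State Branch over all $\cP_t$-simple tables $\hat x^t$.
\State Apply Lemma~\ref{lem:solver} to \eqref{eq:pen} for $\cP_t$ and $\hat x^t$, obtaining $S^t=(p^t,\bv^t)$.
\State Split the classes of $\cP_t$ according to the data of $S^t$, obtaining $\cP_{t+1}$.
\EndFor
\State Let $\cP$ be the last partition, with classes of size below $L$ split into singletons.
\State Compute $\val(p)$ for all templates with at most $q$ labels and all $\cP$-simple tables $p$.
\State Apply independent rounding to the best table found in any branch.
\end{algorithmic}
\end{algorithm}

Instances below a constant size are solved by exhaustive search instead.

\begin{theorem}\label{thm:main}
For either objective and every $\epsilon>0$, there are $q$ and $L$ such that Algorithm~\ref{alg:main} runs in time $O_\epsilon((n+m)\log^{O(1)}n)$ and returns a tree of expected value at least $(\alpha^*-\epsilon)\OPT$.
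\end{theorem}

\subsection{Analysis (Proof of Theorem~\ref{thm:main})}

The numbers of classes and branches are bounded in terms of $q$ and $L$. Each call to Lemma~\ref{lem:solver} has $m+O_L(n\log n)$ pairs. The value of a simple table depends only on the class sizes and the weights between classes. This proves the time bound.

It suffices to obtain expected value $\alpha^*\OPT-O(\epsilon)$. Take $q$, a template and a labeling $x$ from Lemma~\ref{lem:sketch}. Choose $\eta$ with $\operatorname{gap}(q,\eta)\ge\alpha^*-\epsilon$. Then choose $L$ large in terms of $q,\eta,\epsilon$, and assume $n$ is large in terms of all of them.

Let $\Pi_t$ average within the classes of $\cP_t$. Follow the branch that uses the template of $x$ and in which every $\hat x^t_i$ is within $\xi$ of $(\Pi_tx)_i$. With probability $1-O(1/L)$, all randomized steps of the refining phase succeed on this branch. Assume that they do.

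\paragraph{Step 1: each solution respects its guess.}
Put
\[
\by^t_{i,a}=\bigl(p^t_i(a)-\hat x^t_i(a),\ \bv^t_{i,a}\bigr),
\]
and let $\by^t_i$ be the concatenation over $a$. By \eqref{eq:vertex}, $|\by^t_i|^2\le|p^t_i-\hat x^t_i|^2+1-|p^t_i|^2\le2$. The rows and columns of $K^t_{ik}$ sum to zero, so the penalty of a pair $(i,k)$ under $P^t_{ik}$ is exactly $\langle\by^t_i,\by^t_k\rangle$.

By \eqref{eq:expander}, the labeling $x$ scores at least $\val(x)-O(L\xi)$ in \eqref{eq:pen}. Lemma~\ref{lem:solver} and \eqref{eq:expander} therefore give
\begin{equation}\label{eq:round}
\E_{ij}\langle g_{\hat\nu^t},P^t_{ij}\rangle-L\|\Pi_t\by^t\|^2\ge\val(x)-O(L\xi).
\end{equation}
The first term is at most $1+q$. Hence
\begin{equation}\label{eq:proj}
\|\Pi_t\by^t\|^2=O_q(1/L).
\end{equation}

\paragraph{Step 2: a stable window.}
The partitions are nested, so the operators $\Pi_{t+1}-\Pi_t$ project onto mutually orthogonal spaces. Divide the rounds into $L$ windows of length $L$. Since $\|x\|=1$, some window $J$, starting at a round $t_0$, satisfies
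\begin{equation}\label{eq:window}
\|\Pi_tx-\Pi_{t_0}x\|^2\le1/L\qquad(t\in J).
\end{equation}
Define the average solution $S=(p,\bv)$ by
\[
p_i=\frac1L\sum_{t\in J}p_i^t,\qquad
\bv_{i,a}=\frac1{\sqrt L}\bigoplus_{t\in J}\bigl(p^t_i(a)-p_i(a),\ \bv^t_{i,a}\bigr).
\]
Then $P_{ij}=\frac1L\sum_{t\in J}P^t_{ij}$ for all $i,j$. Condition \eqref{eq:vertex} says $P_{ii}\preceq\operatorname{diag}(p_i)$, so $S$ inherits it. Also $P_{ij}\ge0$ outside a set of edges of weight at most $2L\xi$.

By \eqref{eq:proj}, each of the distributions $\E_ip^t_i$ and $\hat\nu^t$ is within $O_q(L^{-1/2})$ of $\E_ix_i$. Averaging \eqref{eq:round} over $J$ thus gives
\[
\val(S)\ge\val(x)-O_q(L^{-1/2})\ge\OPT-2\epsilon .
\]

\paragraph{Step 3: the average is uncorrelated.}
Let $\|\psi\|=1$. A mean square deviation can only grow if we move its center away from the mean. Moving it from $p$ to $\Pi_{t_0}x$, we get
\begin{align*}
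|\psi\cdot\bv|^2
&\le\frac1L\sum_{t\in J}\Bigl(|\psi\cdot(p^t-\Pi_{t_0}x)|^2+|\psi\cdot\bv^t|^2\Bigr)\\
&\le\frac2L\sum_{t\in J}\Bigl(|\psi\cdot\by^t|^2+\|\hat x^t-\Pi_{t_0}x\|^2\Bigr).
\end{align*}
Each term $\|\hat x^t-\Pi_{t_0}x\|^2$ is $O(1/L)$ by \eqref{eq:window}. The family $\by^t$ is constant on the classes of $\cP_{t+1}$, so
\[
\psi\cdot\by^t=\bigl((\Pi_{t+1}-\Pi_t)\psi\bigr)\cdot\by^t+\psi\cdot\Pi_t\by^t .
\]
With $\|\by^t\|^2\le2$ and \eqref{eq:proj}, this yields
\[
|\psi\cdot\by^t|^2\le4\|(\Pi_{t+1}-\Pi_t)\psi\|^2+O_q(1/L).
\]
By orthogonality, the first terms sum over $t$ to at most $4$. Hence $|\psi\cdot\bv|^2=O_q(1/L)\le\eta$.

\paragraph{Step 4: enumeration finds a good table.}
Let $w^\circ$ be the average of $w$ over all permutations of $V$ that preserve each class of $\cP$. The solution $S$ is constant on these classes. So it has the same value under $w^\circ$ as under $w$, and violates $P_{ij}\ge0$ on the same total weight. Delete the violating pairs from $w^\circ$ and rescale. This changes $\val(S)$ and the value of every tree by $O_q(L\xi)$, and makes $S$ feasible. Definition~\ref{def:gap} now gives
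\[
\OPT(w^\circ)\ge\alpha^*\OPT-O(\epsilon).
\]
By Lemma~\ref{lem:sketch}, some labeling $x'$ with at most $q$ labels has value at least $\OPT(w^\circ)-\epsilon$ under $w^\circ$. Let $p'$ be the table of its label frequencies in the classes of $\cP$. The value of $p'$ under $w$ differs from that of $x'$ under $w^\circ$ only because two vertices of one class are sampled with replacement rather than without. Every class that contains an edge has size at least $L$, so the difference is at most $1/L$. Moving $p'$ to the net costs $O(\xi)$, and independent rounding costs $O(1/n)$. \qed

\section{Rounding for Similarity-HC}\label{sec:sim}

In this section and the next, $S$ is a feasible $\eta$-uncorrelated solution with at most $q$ labels, and $n\ge1/\eta$. Terms $o(1)$ tend to zero with $\eta$ for fixed $q$, uniformly in everything else.

\subsection{Combining hyperplanes and independent rounding}

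The matrix $g_\nu=1-s_\nu$ is positive semidefinite. Indeed, it equals $\frac13\operatorname{diag}(\nu)$ plus the sum, over non-root nodes $B$ of the template, of $(\nu(\text{parent of }B)-\nu(B))\mathbf 1_B\mathbf 1_B^\top$. Write $g_\nu(a,b)=\langle\bz_a,\bz_b\rangle$ with $|\bz_a|\le1$. Give each vertex a \emph{mean} and a \emph{fluctuation}:
\[
\bm_i=\sum_ap_i(a)\bz_a,\qquad\bff_i=\sum_a\bv_{i,a}\otimes\bz_a .
\]
By \eqref{eq:vertex}, $|\bm_i|^2+|\bff_i|^2\le1$. The SDP value of an edge is $\langle\bm_i,\bm_j\rangle+\langle\bff_i,\bff_j\rangle$.

Independent rounding collects the first term. The next scheme does well when the means are short, because the endpoints of an edge are then far from a typical third vertex. A hyperplane acts on all current clusters, and splits each one that has vectors on both of its sides.

\begin{algorithm}[h]
\caption{Two Cuts First, Fluctuations Next}\label{alg:sim}
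\begin{algorithmic}[1]
\State Pad the vectors $(\bm_i,\bff_i)$ to unit length. Cut them by two independent random hyperplanes through the origin, one after the other.
\State Set $N_i=\max\{1-|\bm_i|^2,\frac25\}$ and pad the vectors $\bff_i/\sqrt{N_i}$ to unit length.
\State Cut these by independent random hyperplanes until all distinct vectors are separated.
\State Complete the tree arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Run Algorithm~\ref{alg:sim} with probability $\frac45$ and independent rounding otherwise. The expected value is at least $0.64\val(S)+0.0003-o(1)$. Hence $\alpha^*_{\rm sim}>0.64$, and similarity-HC has a $0.64$-approximation in nearly linear time.
\end{theorem}

\subsection{Analysis (Proof of Theorem~\ref{thm:sim})}

We begin with a spreading bound that becomes stronger as the mean becomes shorter.

\begin{lemma}\label{lem:spread}
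Let $\lambda=\min\{1,2|\bm_i|/\sqrt3\}$ and let $U$ be uniform on $[0,1]$. For every continuous convex nondecreasing $\varphi$ on $[0,1]$,
\[
\E_k\,\varphi(\langle\bm_i,\bm_k\rangle)\le\E\,\varphi(\lambda U).
\]
\end{lemma}

\begin{proof}
For every distribution $\mu$ on labels and every label $a$,
\[
\E_{c\sim\mu}\,s_\mu(a,c)\ge\tfrac12,\qquad\E_{b,c\sim\mu}\,s_\mu(b,c)=\tfrac23 .
\]
For the first claim, draw two labels from $\mu$. At least one lies below the lowest common ancestor of $a$ and the other. For the second, draw three labels. Unless all are equal, exactly one lies outside the subtree spanned by the other two. In both claims, the case where all three labels coincide contributes $\frac23$.

Take any set of $\sigma n$ vertices and let $\mu$ be the average of their distributions $p_k$. Then $\nu\ge\sigma\mu$, so $s_\nu\ge\sigma s_\mu$. The average $\bm$ of their means therefore satisfies $\langle\bm_i,\bm\rangle\le1-\sigma/2$ and
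\[
|\bm|^2\le1-\tfrac23\sigma=\tfrac43\bigl(1-\tfrac\sigma2\bigr)^2-\tfrac13(1-\sigma)^2 .
\]
Together with Cauchy--Schwarz, these give $\langle\bm_i,\bm\rangle\le\lambda(1-\sigma/2)$.

So the top $\sigma$ fraction of the numbers $\langle\bm_i,\bm_k\rangle\in[0,1]$ contributes at most $\lambda\sigma(1-\sigma/2)$ to their mean. This is the contribution of the top $\sigma$ fraction of $\lambda U$. By concavity the bound extends from multiples of $1/n$ to all $\sigma$. The lemma is now the standard weak majorization inequality.
\end{proof}

Put $y_{ik}=\frac1\pi\arcsin\langle\bm_i,\bm_k\rangle$. We use
\[
\E\arcsin U=\tfrac\pi2-1,\qquad\E\arcsin^2U=\tfrac{\pi^2}4-2,\qquad
\arcsin(\lambda U)\le\lambda U+\lambda^2(\arcsin U-U)\le\lambda\arcsin U .
\]
With $b=|\bm_i|$, the lemma gives $\E_ky_{ik}\le Y_1$, $\E_ky_{ik}^2\le Y_2$ and $N_i=N$, where
\begin{align*}
\text{type I }(b^2\le\tfrac35):&\quad(Y_1,Y_2,N)=(0.184b+0.031b^2,\ 0.064b^2,\ 1-b^2),\\
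\text{type II }(b^2>\tfrac35):&\quad(Y_1,Y_2,N)=(0.1817,\ 0.0474,\ \tfrac25).
\end{align*}
The type II bounds $Y_1,Y_2$ hold for every vertex, and they exceed the type I bounds.

Fix an edge $(i,j)$ and write
\[
A=\langle\bm_i,\bm_j\rangle\ge0,\qquad C=\langle\bff_i,\bff_j\rangle,\qquad r=A+C,\qquad\rho=C/\sqrt{N_iN_j}.
\]
Feasibility gives $r\in[0,1]$. Let
\[
d=\frac{\arccos r}\pi,\qquad h=\frac{1-d}2,\qquad\delta=\frac{\arccos\rho}\pi,\qquad u=\frac{2\delta}{1+\delta}.
\]
A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$~\cite{GW}. A split triple has exactly two separated pairs, so a triple is split with probability $(\theta_{ij}+\theta_{ik}+\theta_{jk})/2\pi$, as in~\cite{CCN}.

By \eqref{eq:small}, for all but an $o(1)$ fraction of vertices $k$, both $\langle\bff_i,\bff_k\rangle$ and $\langle\bff_j,\bff_k\rangle$ are $o(1)$. For such $k$ the following hold up to $o(1)$. Each of the first two hyperplanes separates $i$ from $j$ with probability $d$. It keeps the triple together with probability $c_k=h+(y_{ik}+y_{jk})/2$. Each later hyperplane separates $i$ from $j$ with probability $\delta$ and splits the triple with probability $(1+\delta)/2$. Hence $k$ ends up inside $T_{ij}$ with probability $d+dc_k+uc_k^2$, and the edge earns
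\[
X=1-d-d\,\E_kc_k-u\,\E_kc_k^2 .
\]
Independent rounding earns $A-o(1)$. So the theorem follows, after multiplying by $\frac45$, from
\begin{equation}\label{eq:goal}
X+\tfrac14A-\tfrac45r\ge0.0004 .
\end{equation}

Define
\[
G_\kappa(u,\rho)=1-d(1+h+Y_1)-u(h^2+2hY_1+Y_2)-\bigl(\tfrac45-\kappa\bigr)r-\kappa\rho N .
\]
This function is affine in $(u,\rho)$ and nonincreasing in each of $u,\rho,Y_1,Y_2$. The following lemma is verified in Appendix~\ref{app:sim}.

\begin{lemma}\label{lem:points}
For every $d\in[0,\frac12]$, we have $G_\kappa\ge0.0004$ at these points $(u,\rho)$:
\begin{itemize}
\item $(0.161,1)$ and $(0.345,0.803)$, for $\kappa=\frac15$ and both types;
\item $(0.345,0.803)$, $(0.531,0.48)$ and $(\frac23,0)$, for $\kappa=\frac14$ and both types;
\item $(0.9,-0.82)$, for $\kappa=\frac14$ and type II.
\end{itemize}
\end{lemma}

\paragraph{Case 1: $\rho\ge0$.}
For $0\le\kappa\le\frac14$ we have $\frac14A\ge\kappa A\ge\kappa\bigl(r-\rho(N_i+N_j)/2\bigr)$. Also $c_k^2$ is at most the average of $(h+y_{ik})^2$ and $(h+y_{jk})^2$. So the left side of \eqref{eq:goal} is at least the average of $G_\kappa(u,\rho)$ over the two endpoints.

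The curve $\rho=\cos\frac{\pi u}{2-u}$ is concave for $0\le u\le\frac23$. Consider the polygonal line through
\[
(0.161,1),\quad(0.345,0.803),\quad(0.531,0.48),\quad(\tfrac23,0).
\]
Its three sides lie on or above the tangents at $u=\frac27,\frac25,\frac23$ respectively. To five decimals, these tangents are
\[
1.17146-1.06901u,\qquad1.40131-1.73550u,\qquad2.35619-3.53429u .
\]
Hence $(u,\rho)$ is dominated coordinatewise by a point of one side. Lemma~\ref{lem:points} covers both ends of that side with a common $\kappa$, and \eqref{eq:goal} follows.

\paragraph{Case 2: $\rho<0$ and $u\le0.9$.}
Now $A\ge r-\frac25\rho$, so the left side of \eqref{eq:goal} is at least $G_{1/4}(u,\rho)$ for type II. Write $\delta=\frac12+t$, with $0<t\le\frac7{22}$. Then $u-\frac23=\frac43t/(\frac32+t)$ and $-\rho\ge\pi t-\pi^3t^3/6$.

The concave function $(\pi-\pi^3t^2/6)(\frac32+t)$ exceeds $4.7$ at both ends of the range. Thus $\rho\le-3.52(u-\frac23)$. So $(u,\rho)$ lies below the segment from $(\frac23,0)$ to $(0.9,-0.82)$, and Lemma~\ref{lem:points} applies again.

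\paragraph{Case 3: $u>0.9$.}
Here $\rho<-0.84$, so $C\le-0.336$. Since $A-C=\langle(\bm_i,\bff_i),(\bm_j,-\bff_j)\rangle\le1$, we have $r\le0.328$. The first cut alone gives $X\ge h-0.1817$, and $h\ge\frac14+\frac r{2\pi}$. The left side of \eqref{eq:goal} is therefore at least $0.152-0.391r>0.02$. \qed

\section{Rounding for Dissimilarity-HC}\label{sec:dis}

\subsection{Peeling a prefix or cutting a block}

To \emph{peel} a set is to split off its vertices one at a time in random order, and then build a random tree on the rest. Like~\cite{CCN}, we play peeling against cutting. Here the SDP solution tells us what to peel.

Walk down the template from the root, always to a child of larger $\nu$-mass. Let $B_1,B_2,\dots$ be the label sets of the children not taken, followed by the final leaf. Write $B_{<h}$ for the union of the blocks before $B_h$. For every $h$ we consider two kinds of trees.

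\begin{itemize}
\item \emph{Peel a prefix.} Pad $\sum_{a\in B_{<h}}\bv_{i,a}$ to squared length $p_i(B_{<h})(1-p_i(B_{<h}))$. Project these vectors on a common Gaussian vector. Select $i$ if its projection is below a threshold, set so that this has probability $p_i(B_{<h})$. Peel the selected set.
\item \emph{Cut a block.} Let $f$ be $0$ on $B_{<h}$, $1$ on $B_h$, and $-1$ on later blocks. Pad $\sum_af(a)(p_i(a),\bv_{i,a})$ to unit length and cut by a random hyperplane. Either join random trees on the two sides, or peel the smaller side.
\end{itemize}

\begin{theorem}\label{thm:dis}
One of these trees has value at least $0.76\val(S)+0.0003-o(1)$. Hence $\alpha^*_{\rm dis}>0.76$, and dissimilarity-HC has a $0.76$-approximation in nearly linear time.
\end{theorem}

\subsection{Analysis (Proof of Theorem~\ref{thm:dis})}

The \emph{cost} of a tree or an edge is one minus its value. Let $c=1-\val(S)$. Let $\kappa$ be the least cost of our trees, lowered by $o(1)$ to absorb the error terms below.

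Draw an edge from $w$ and a pair of labels from $P_{ij}$. Let $z_h$ be the probability that neither label is in $B_{<h}$, with $z_h=0$ past the last block. Let $\iota_h$ be the probability that both are in $B_h$. Put $\mu_h=\nu(B_{<h})$. A pair whose earlier block is $B_h$ costs at least $\mu_h$. If both labels are in $B_h$, it costs at least $(1-\mu_h)/3$ more. Hence
\begin{equation}\label{eq:cost}
c\ge\sum_h\Bigl[(z_h-z_{h+1})\mu_h+\tfrac13\iota_h(1-\mu_h)\Bigr].
\end{equation}

\paragraph{Step 1: peeling.}
The selection rule is the bias-preserving rounding of Raghavendra and Tan. We use their computer-assisted local guarantee~\cite[Section~5]{RT}. Given two jointly distributed Boolean variables, threshold two Gaussians with the same correlation coefficient so as to preserve the marginals. Then the probability of disagreement is at least $0.85$ times the original one.

By Gebelein's inequality~\cite{Geb}, this operation does not increase the absolute value of a covariance. So by \eqref{eq:small}, the selected fraction of vertices is concentrated around $\mu_h$. An edge with two, one or no selected endpoints then costs $\mu_h/3$, $\mu_h/2$ or $(1+2\mu_h)/3$. With marginals fixed, lowering the probability of disagreement by $\Delta$ raises the expected cost by $\Delta/6$. Therefore
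\begin{equation}\label{eq:peel}
\kappa\le(1-z_h)\Bigl(\frac{\mu_h}2+\frac1{40}\Bigr)+z_h\frac{1+2\mu_h}3\le\frac1{40}+\frac{37}{120}z_h+\frac23\mu_h .
\end{equation}

\paragraph{Step 2: cutting.}
By~\cite{GW}, the hyperplane cuts expected weight at least
\[
0.878\bigl(z_h-z_{h+1}-\iota_h+\tfrac12(1-z_h)\bigr).
\]
Suppose the smaller side has $\beta n$ vertices. Peel it with probability $\theta=(1-2\beta)/(3-3\beta)$, and otherwise join two random trees. An edge inside the larger side earns $\frac23(1-\beta)\ge\frac13$. An edge inside the smaller side earns $\frac23\beta+\theta(1-\beta)=\frac13$. A cut edge earns $1-\theta\beta/2\ge1-(3-2\sqrt2)/6>\frac13+0.638$. Therefore
\begin{equation}\label{eq:cut}
\kappa\le\tfrac23-0.56\bigl(z_h-z_{h+1}-\iota_h+\tfrac12(1-z_h)\bigr).
\end{equation}

\paragraph{Step 3: combining the bounds.}
Define $t$ and $\gamma$ by
\[
\kappa=\tfrac1{40}+\tfrac{37}{120}t=\tfrac23-0.56\bigl(\gamma+\tfrac12\bigr).
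\]
Taking $h=1$ in \eqref{eq:peel} shows $t\le1$, so $\gamma>0$. We may assume $t>0$, since otherwise $\kappa\le\frac1{40}$.

Put $\bar z_h=\min\{z_h,t\}$ and $a_h=\bar z_h-\bar z_{h+1}$. Inequalities \eqref{eq:peel} and \eqref{eq:cut} imply
\[
\mu_h\ge\tfrac{37}{80}(t-\bar z_h),\qquad a_h\le\tfrac12\bar z_h+\gamma+\iota_h .
\]
Let $Q=\sum a_h^2$, so that $\sum a_h\bar z_h=(t^2+Q)/2$. Multiply the second inequality by $a_h$ and sum, using $a_h\le\bar z_h$ in the last term. This gives $3Q\le t^2+4\gamma t+4\sum\bar z_h\iota_h$. It follows that
\[
\sum_ha_h(t-\bar z_h)=\frac{t^2-Q}2\ge\frac{t^2-2\gamma t}3-\frac23\sum_h\bar z_h\iota_h .
\]
The right side of \eqref{eq:cost} is nondecreasing in each $\mu_h$, so we may substitute its lower bound. The total coefficient of $\iota_h$ is then $\frac13-\frac{37}{80}\cdot\frac{t+\bar z_h}3>0$. Hence $c\ge\frac{37}{240}(t^2-2\gamma t)$. Expressing $\kappa$ and $\gamma$ in terms of $t$, we conclude that
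\[
(1-\kappa)-0.76(1-c)\ge0.215-0.4597t+0.2461t^2>0.0003 .
\]
\qed

\section{Conclusion - Discussion}

For both objectives, whatever can be guaranteed by rounding uncorrelated solutions of the basic SDP can be guaranteed in nearly linear time. Our two rounding schemes were chosen to keep the analysis short, and we do not expect either constant to be tight. It remains to determine the two gaps, and to decide whether any efficient algorithm exceeds them. It would also be useful to have a version of Algorithm~\ref{alg:main} with practical constants.

\appendix
\section{Deferred Proofs of Section~\ref{sec:basics}}\label{app:basics}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
It suffices to lose $O(\epsilon)$. Draw an optimal tree in the plane. Mark the first leaf, the last leaf and every $\lfloor\epsilon n\rfloor$-th leaf. The subtree spanned by the marked leaves consists of $O(1/\epsilon)$ paths, whose ends are branching nodes or marked leaves. The \emph{group} of a path is the set of leaves hanging from its interior nodes. It consists of at most two runs of unmarked leaves, so it has size at most $2\epsilon n$.

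Give each marked leaf its own label. Replace the interior of each path by $\ell$ nodes, with one label hanging from each. Assign the vertices of the group independently and uniformly to these labels. If $i$ and $j$ are not in a common group, the set of vertices below their lowest common ancestor changes only within one group. So their payoff changes by at most $2\epsilon$.

Now let $i$ and $j$ be in the same group. For similarity-HC take $\ell=1$. Their new payoff is at least $1-2\epsilon$. For dissimilarity-HC take $\ell=\lceil1/\epsilon\rceil$. With probability at least $1-\epsilon$ they get different labels, and then every vertex below the path lies below their lowest common ancestor. Their expected payoff drops by at most $3\epsilon$.
\end{proof}

\section{Deferred Proofs of Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
After adding a pair with zero payoff, we may treat $\omega$ as a distribution. Let $\gamma>0$ be small in terms of $q$ and $\xi$.

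\emph{A concave program.}
Use the index set $\{0\}\cup(V\times[q])$. For $e=(i,j)$, let $I_e=\{0\}\cup(\{i,j\}\times[q])$, a set of size $\ell=2q+1$. For a distribution $Q$ on pairs of labels $(a,b)$, let $M(Q)$ be the second moment matrix of $(1,e_a,e_b)$. Write $|\cdot|_1$ for the entrywise $\ell_1$ norm and $X[I_e]$ for a principal submatrix. Define
\[
F(X)=\E_e\max_Q\Bigl[\langle\phi_e,Q\rangle-\gamma^{-1}\bigl|M(Q)-X[I_e]\bigr|_1\Bigr].
\]
This function is concave, and it is $\gamma^{-1}$-Lipschitz in the seminorm $[X]=\E_e|X[I_e]|_1$.

Let $D$ be diagonal with $D_{ss}=\Pr_e[s\in I_e]$, dropping the indices where this is zero. The rank one moment matrix $X^*$ of a best labeling has $\operatorname{tr}(DX^*)=3$, and $F(X^*)$ is at least the payoff of that labeling. A supergradient $G$ of $F$ is found by solving one linear program of constant size per pair. It has $O_q(M)$ nonzero entries. By Cauchy--Schwarz on each $I_e$, the matrix $D^{-1/2}GD^{-1/2}$ has operator norm at most $\ell/\gamma$.

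\emph{Solving it.}
The matrix multiplicative weights bound~\cite{AK} states the following. Let $H_1,\dots,H_T$ be symmetric $N\times N$ matrices of norm at most $1$, and let $0<\tau\le\frac12$. Let $Y_t$ be $\exp(\tau\sum_{s<t}H_s)$ scaled to trace $1$. Then
\[
\lambda_{\max}\Bigl(\sum_tH_t\Bigr)\le\sum_t\langle H_t,Y_t\rangle+\tau T+\frac{\ln N}\tau .
\]
Put $X_t=3D^{-1/2}Y_tD^{-1/2}$. As in~\cite{AK}, approximate the square root of the exponential by a Taylor polynomial of degree $O(\log n)$, and apply it to $O(\log n)$ Gaussian vectors. Here the constants depend on $q$ and $\gamma$. By the Johnson--Lindenstrauss lemma, with high probability this gives explicit vectors whose Gram matrix $\tilde X_t$ has $[\tilde X_t-X_t]\le\gamma^2$. Let $G_t$ be a supergradient at $\tilde X_t$, and take $H_t=(\gamma/\ell)D^{-1/2}G_tD^{-1/2}$.

For a small constant $\tau$ and $T=O(\log n)$, the average of $\langle G_t,X^*-X_t\rangle$ is at most $\gamma$. By concavity, the average $\bar X$ of the $\tilde X_t$ has $F(\bar X)\ge F(X^*)-2\gamma$. It also has $\operatorname{tr}(D\bar X)\le4$. All of this takes nearly linear time.

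\emph{Reducing the dimension.}
Apply a Gaussian projection to $k$ dimensions. The expected change in entry $(s,s')$ is at most $\sqrt{2\bar X_{ss}\bar X_{s's'}/k}$. So the expected change in the seminorm is at most $4\ell\sqrt{2/k}$. For a large constant $k$, with probability at least $1-\xi/2$ we obtain vectors $\ba_0,\ba_{i,a}\in\mathbb R^k$ whose Gram matrix $X$ has $F(X)\ge F(X^*)-3\gamma$.

Let $Q_e$ be the maximizers in $F(X)$. Payoffs lie in $[-1,1]$, so
\[
\E_e\langle\phi_e,Q_e\rangle\ge F(X^*)-3\gamma,\qquad\E_e\bigl|M(Q_e)-X[I_e]\bigr|_1\le3\gamma .
\]
Call $e$ \emph{good} if $|M(Q_e)-X[I_e]|_1\le\sqrt\gamma$. The other pairs have total weight at most $3\sqrt\gamma$.

\emph{Repairing the solution.}
Vertices in no good pair get the uniform distribution and zero vectors. For the others, $|\ba_{i,a}|\le2$, and we move these vectors to a fixed $\gamma$-net of the ball. This leaves a constant number of types.

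Let $\tilde p_i$ be the distribution nearest to $(\langle\ba_{i,a},\ba_0\rangle)_a$. Let $\tilde\bv_{i,a}$ be the vector $\ba_{i,a}-\tilde p_i(a)\ba_0$ minus its average over $a$. That average has length $O_q(\gamma^{1/4})$. So, for some $\gamma'=O_q(\gamma^{1/4})$, the operator norm of $\tilde K_{ii}-\Sigma(\tilde p_i)$ is at most $\gamma'$, and $|\tilde P_e-Q_e|_1\le\gamma'$ on good pairs. Moreover $\tilde K_{ii}\mathbf 1=0$.

Finally, with $\theta=\xi/10$, put
\[
p_i=(1-\theta)\tilde p_i+\theta\mathbf 1/q,\qquad\bv_{i,a}=(1-\theta)\tilde\bv_{i,a}.
\]
On the orthogonal complement of $\mathbf 1$ we have $\Sigma(p_i)\succeq(1-\theta)\Sigma(\tilde p_i)+(\theta/q)I$. Also $P_e\ge(1-\theta)^2\tilde P_e+\theta^2/q^2$ entrywise. Once $\gamma'\le\theta^2/q^2$, condition \eqref{eq:vertex} holds and every good pair has $P_e\ge0$. On good pairs, $|P_e-Q_e|_1\le4\theta+\gamma'$. The remaining pairs change the payoff by $O_q(\sqrt\gamma)$ in total. For small $\gamma$, all three claims follow.
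\end{proof}

\section{Deferred Proofs of Section~\ref{sec:sim}}\label{app:sim}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
Write $d=0.22+z$. We first show that
\[
r=\cos\pi d\le0.771-2z-2.6z^2\qquad(0\le d\le\tfrac12).
\]
At $z=0$, the right side minus the left side exceeds $0.0004$ and has derivative in $(0,0.003)$. Its second derivative $\pi^2\cos\pi d-5.2$ is decreasing, and exceeds $0.6$ for $d\le0.3$. So the difference is positive on $[0,0.3]$. Beyond that it increases until it becomes concave, and it is positive at $d=\frac12$. This proves the inequality.

Substitute it into $G_\kappa$, and let $k=\frac45-\kappa$. The coefficient of $z^2$ is $\frac12-\frac u4+2.6k\ge1.7$. The coefficient of $z$ is $-T$, where
\[
T=1.28-2k-0.39u+(1-u)Y_1 .
\]
Completing the square gives
\[
G_\kappa\ge0.6942-0.771k-0.1521u-(0.22+0.78u)Y_1-uY_2-\kappa\rho N-\frac{T^2}{6.8}.
\]
For type II the right side is a number. For type I we bound $T^2$ using $0\le Y_1\le\min\{0.21b,\,0.162\}$. In the first four rows below this gives, in order,
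\[
|T|\le0.0173+0.177b,\qquad|T|\le0.055,\qquad|T|\le0.0455+0.138b,\qquad|T|\le0.049 .
\]
We obtain the following lower bounds on $G_\kappa$.
\[
\begin{array}{ccc|c|c}
u&\rho&\kappa&\text{type I}&\text{type II}\\\hline
0.161&1&1/5&0.007-0.065b+0.174b^2&0.052\\
0.345&0.803&1/5&0.018-0.090b+0.123b^2&0.009\\
0.345&0.803&1/4&0.016-0.092b+0.160b^2&0.028\\
0.531&0.48&1/4&0.069-0.117b+0.066b^2&0.0004\\
2/3&0&1/4&0.002&0.002\\
0.9&-0.82&1/4&\text{not needed}&0.001
\end{array}
\]
Each of the four quadratics is at least $0.0009$ for all real $b$. In the fifth row $\rho=0$, so $N$ plays no role, and type I follows from type II by monotonicity in $Y_1$ and $Y_2$.
\end{proof}

\end{document}
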